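# Sample Complexity of Distributionally Robust Learning with a Kernel Uncertainty Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel distributionally robust learning seeks the hypothesis with the smallest worst-case loss over a maximum mean discrepancy (MMD) ball of radius $\rho$ around an unknown distribution. The standard argument shows that $O(\rho^{-2}\epsilon^{-2})$ samples suffice for accuracy $\epsilon$. We determine the minimax sample complexity up to universal constants. For $K$ bounded losses, a bounded kernel and confidence $1-\delta$, it is

$$\frac{\Lambda+\log(1/\delta)}{\rho\epsilon^2}+\frac1{\rho^2\epsilon},\qquad \Lambda=\min\Big\{\log K,\ \sqrt{\log K\cdot\log\big(e+\tfrac1{\rho^2\log K}\big)},\ \frac1\rho\Big\}.$$

The plug-in algorithm attains this rate, even when each loss is replaced by a convex family of any dimension. We also show that a single threshold loss, with the Gaussian kernel on the real line, already requires both $1/(\rho\epsilon^2)$ samples and, up to a logarithm, $1/(\rho^2\epsilon)$ samples.

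## 1 Introduction

A predictor is often deployed on a distribution that differs from the one that produced its training data. Distributionally robust optimization (DRO) guards against this by minimizing the largest expected loss over an uncertainty set around the training distribution. Three families of sets are in common use: $f$-divergence balls, Wasserstein balls and MMD balls. In each case the center is unknown and must be estimated.

For the first two families, the worst-case loss has a dual form with one or two scalar variables, and their statistical theory rests on this fact (Lee and Raginsky, 2018; Duchi and Namkoong, 2021). For MMD balls, the dual variable is a function in a Hilbert space (Zhu et al., 2021). The usual tool is concentration of the empirical mean embedding, which gives a sample complexity of $O(\rho^{-2}\epsilon^{-2})$. For general bounded kernels and losses, we know of no better upper bound and of no lower bound in terms of the radius. This paper answers the following question: *How many samples are necessary and sufficient to learn an $\epsilon$-optimal hypothesis under a kernel uncertainty set?*

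Our method comes from the work of Panaganti and Kalathil (2022) on robust reinforcement learning. They also faced a biased plug-in estimate with a high-dimensional dual variable. They controlled the bias by passing to the dual and proving concentration uniformly over a cover of the dual variables. We carry this idea to kernel DRO, where the cover can be made small enough to give the optimal rate.

**Table 1.** Sample complexity at constant confidence. Non-robust learning with $K$ losses needs $\Theta(\epsilon^{-2}\log K)$ samples.

| Task | Standard bound | This work |
|---|---|---|
| Evaluate one loss | $O(\frac1{\rho^2\epsilon^2})$ | $\Theta(\frac1{\rho\epsilon^2}+\frac1{\rho^2\epsilon})$ |
| Learn a convex class | $O(\frac1{\rho^2\epsilon^2})$ | $O(\frac1{\rho\epsilon^2}+\frac1{\rho^2\epsilon})$ |
| Learn among $K$ losses | $O(\frac1{\rho^2\epsilon^2})$ | $\Theta(\frac\Lambda{\rho\epsilon^2}+\frac1{\rho^2\epsilon})$ |
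| Learn an arbitrary class | $O(\frac1{\rho^2\epsilon^2})$ | $\Theta(\frac1{\rho^2\epsilon^2})$ |

**Our contributions:**

(1) We prove the bound in the abstract for the plug-in algorithm. The proof uses two facts. The near-optimal dual variables of a convex class lie close to one line segment, and nonnegativity of the dual functions reduces the cost of a union bound from $\log K$ to about $\sqrt{\log K}$.

(2) We prove a lower bound that matches in all of $\rho$, $\epsilon$, $K$ and $\delta$, with no logarithmic gap.

(3) We show that both terms of the rate occur for the Gaussian kernel in one dimension.

### 1.1 Related Work

**Kernel DRO:** Staib and Jegelka (2019) studied DRO over MMD balls, related it to norm regularization, and derived generalization bounds. Zhu et al. (2020, 2021) developed its computation and duality, and Kirschner et al. (2020) applied it to Bayesian optimization. Zeng and Lam (2022) used it to bound the *nominal* excess risk with little dependence on the hypothesis class. Fang et al. (2026) study sets built from task-specific integral probability metrics. None of these works determines the minimax rate for the robust risk at a given radius.

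**Other uncertainty sets:** The closest results in aim are the upper and lower bounds of Duchi and Namkoong (2021) for $f$-divergences. Lee and Raginsky (2018) give generalization bounds for Wasserstein balls. In sequential problems, Panaganti and Kalathil (2022) treated total variation, chi-square and KL sets, and asked whether the cost of their covering argument is fundamental. Shi et al. (2023) removed the extra factor in the number of states for the first two sets. For MMD balls, our lower bound shows that a cost of this kind, the term $1/(\rho^2\epsilon)$, cannot be removed.

**Techniques:** Localization by convexity is standard, and Sridharan et al. (2008) used the curvature of a regularizer to obtain fast rates. Gaussian smoothing comes from PAC-Bayes margin bounds (Langford and Shawe-Taylor, 2002; McAllester, 2003). The lower bounds use soft covering (Wyner, 1975) and moment matching (Cai and Low, 2011; Wu and Yang, 2016).

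**Notations:** We write $Pf=\int f\,dP$, $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. Logarithms are natural. The symbols $c,C$ denote positive universal constants that may change between lines.

## 2 Preliminaries: Kernel Distributionally Robust Learning

Let $\mathcal X$ be a measurable space. Let $\varphi$ be a measurable map from $\mathcal X$ to a separable Hilbert space $\mathcal H$ with $\|\varphi(x)\|\le1$. The kernel is $k(x,y)=\langle\varphi(x),\varphi(y)\rangle$, and the mean embedding of a distribution $Q$ is $m_Q=Q\varphi$.

**Robust risk:** A loss is a measurable function $\ell:\mathcal X\to[0,1]$. For $\rho\in(0,1]$, its robust risk under $P$ is

$$R_P(\ell)=\sup\{Q\ell:\ \|m_Q-m_P\|\le\rho\},$$

where $Q$ ranges over all distributions on $\mathcal X$. Throughout, $B=1/\rho$.

The learner knows $\varphi$, $\rho$ and a class $\mathcal L$ of losses. It receives $n$ independent samples from $P$ and returns some $\hat\ell\in\mathcal L$. The output is *$\epsilon$-optimal* if $R_P(\hat\ell)\le R^*+\epsilon$, where $R^*=\inf_{\ell\in\mathcal L}R_P(\ell)$.

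We call a class *convex* if, for any members $\ell,\ell'$ and any $t\in[0,1]$, it has a member $\ell''\le t\ell+(1-t)\ell'$. A single loss is a convex class. So is any family $\{\ell_\theta\}$ in which $\theta$ ranges over a convex set and $\ell_\theta(x)$ is convex in $\theta$.

**Dual form:** Let $\psi_\ell(w)=\sup_x\{\ell(x)-\langle w,\varphi(x)\rangle\}$. The following duality is due to Zhu et al. (2021). The appendix gives a short proof under our assumptions.

**Lemma 1.** *For every distribution $P$ and loss $\ell$,*

$$R_P(\ell)=\min_{w\in\mathcal H}\ \big\{\psi_\ell(w)+\langle w,m_P\rangle+\rho\|w\|\big\}.$$

*Every minimizer has $\|w\|\le B$, and $R_P(\ell)$ is concave in $P$.*

It follows that

$$|R_P(\ell)-R_{P'}(\ell)|\le B\|m_P-m_{P'}\|.\tag{1}$$

Let $\widehat P$ be the empirical distribution and $\Delta=m_{\widehat P}-m_P$. Since $\mathbb E\|\Delta\|\le n^{-1/2}$, inequality (1) gives the standard bound in Table 1.

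## 3 Algorithm and Sample Complexity

### 3.1 Robust Empirical Risk Minimization

The algorithm centers the uncertainty set at the empirical distribution.

> **Algorithm 1**
> 1. Form $\widehat P$ from the $n$ samples.
> 2. Find $\hat\ell\in\mathcal L$ with $R_{\widehat P}(\hat\ell)\le\inf_{\ell\in\mathcal L}R_{\widehat P}(\ell)+\epsilon/4$.
> 3. Output $\hat\ell$ and the estimate $R_{\widehat P}(\hat\ell)$.

We study its sample complexity and make no claim about running time.

### 3.2 Sample Complexity

For an integer $K\ge2$, define $\Lambda$ as in the abstract. For $K=\infty$, set $\Lambda=1/\rho$. Let

$$n_0=\frac{\Lambda+\log(1/\delta)}{\rho\epsilon^2}+\frac1{\rho^2\epsilon}.$$

**Theorem 1 (Upper Bound).** *Let $\rho,\epsilon\in(0,1]$, $\delta\in(0,1)$ and $2\le K\le\infty$. Suppose that $\mathcal L$ is a union of at most $K$ convex classes, or that it has an $\epsilon/8$-cover by $K$ losses in the supremum norm. (For $K=\infty$, the class is arbitrary.) If $n\ge Cn_0$, then with probability at least $1-\delta$, Algorithm 1 satisfies*

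$$R_P(\hat\ell)\le R^*+\epsilon\qquad\text{and}\qquad|R_{\widehat P}(\hat\ell)-R_P(\hat\ell)|\le\epsilon.$$

**Remark 1.** For a convex class of any dimension, this improves the standard bound by a factor of order $\min\{1/\rho,1/\epsilon\}$. At $\rho=\epsilon$, the sample size falls from $\epsilon^{-4}$ to $\epsilon^{-3}$.

**Remark 2 (Comparison with non-robust learning).** A Lipschitz family with $d$ bounded parameters has a cover with $\log K=\widetilde O(d)$. The first term of $n_0$ is then $\widetilde O(\sqrt d/(\rho\epsilon^2))$. This is the geometric mean of the non-robust rate $d/\epsilon^2$ and the class-independent rate $1/(\rho^2\epsilon^2)$.

**Theorem 2 (Lower Bound).** *Let $\rho\le1/4$, $\epsilon\le1/128$, $\delta\le1/8$ and $2\le K\le\infty$. There are a finite space $\mathcal X$, a feature map and a class of at most $K$ losses with the following property. Any learner, possibly randomized, that is $\epsilon$-optimal with probability at least $1-\delta$ for every $P$ needs $n\ge cn_0$ samples.*

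**Remark 3.** Estimating two robust risks to accuracy $\epsilon/2$ allows one to choose between them. The case $K=2$ therefore also gives the lower bound for evaluation in Table 1.

**Remark 4.** The term $\Lambda/(\rho\epsilon^2)$ is proved with indicators of single points. A class of VC dimension one can thus require $\Omega(\rho^{-2}\epsilon^{-2})$ samples, and $\log K$ cannot be replaced by the VC dimension. Montasser et al. (2019) found a similar obstruction for proper learning under adversarial examples.

## 4 Does a Standard Kernel Make the Problem Easier?

The kernels in Theorem 2 are built for the proof. The next result shows that almost the same difficulty arises for the Gaussian kernel and one fixed loss.

**Theorem 3 (Gaussian Kernel).** *Let $\mathcal X=\mathbb R$, $k(x,y)=e^{-(x-y)^2/2}$ and $\ell(x)=\mathbf 1\{x\ge0\}$. Let $\rho,\epsilon\le c$. Any estimator that is within $\epsilon$ of $R_P(\ell)$ with probability at least $7/8$ for every $P$ needs*

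$$n\ge\frac c{\rho\epsilon^2}.$$

*If also $\epsilon\le c/\log^2(1/\rho)$, it needs*

$$n\ge\frac c{\rho^2\epsilon\log(1/\rho)}.$$

The two terms have different causes. In the first, an event of probability about $\rho$ changes the robust risk by a constant. In the second, the risk depends nonlinearly on the masses of about $\rho^{-2}$ separate points.

## 5 Sample Complexity Analysis

This section gives the steps behind Theorem 1. All proofs are in the appendix.

Write $\mathcal L=\bigcup_i\mathcal L_i$ with each $\mathcal L_i$ convex. When $K=\infty$, take the classes to be singletons. Define

$$J_i(w)=\inf_{\ell\in\mathcal L_i}\psi_\ell(w)+\langle w,m_P\rangle+\rho\|w\|,\qquad R_i=\inf_wJ_i(w).$$

The first term of $J_i$ is finite, and it is convex in $w$ because $\mathcal L_i$ is a convex class. By Lemma 1, $R_i=\inf_{\ell\in\mathcal L_i}R_P(\ell)$. The empirical version of $J_i$ is $\widehat J_i(w)=J_i(w)+\langle w,\Delta\rangle$.

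As in Panaganti and Kalathil (2022), the error is unbiased for each fixed dual variable, so it remains to bound it uniformly. Only the near-optimal dual variables matter. Let

$$\mathcal W_i=\{w:J_i(w)\le R_i+\epsilon\},\qquad Z=\sup_i\sup_{w\in\mathcal W_i}|\langle w,\Delta\rangle|.$$

**Lemma 2.** *If $Z\le\epsilon/8$, both conclusions of Theorem 1 hold. Moreover, $|R_{\widehat P}(\ell)-R_P(\ell)|\le\epsilon/8$ whenever $\mathcal L_i=\{\ell\}$.*

Let $\psi_0$ correspond to the zero loss, and put

$$f_w(x)=\psi_0(w)+\langle w,\varphi(x)\rangle,\qquad\mathcal W=\{w:Pf_w+\rho\|w\|\le2\}.$$

Then $\langle w,\Delta\rangle=(\widehat P-P)f_w$ and $0\le f_w\le2\|w\|$. Since $\psi_\ell\ge\psi_0$ and $R_i+\epsilon\le2$, each $\mathcal W_i$ is contained in $\mathcal W$. For $w\in\mathcal W$,

$$\|w\|\le2B,\qquad0\le f_w\le4B,\qquad Pf_w\le2,\qquad Pf_w^2\le8B.\tag{2}$$

The second moment is of order $B$, although the range alone would allow $B^2$. This is the source of the term $1/(\rho\epsilon^2)$.

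### 5.1 One convex class

The Hilbert norm is curved in every direction except the radial one. Hence one segment covers $\mathcal W_i$.

**Lemma 3.** *There is $w_i\in\mathcal W_i$, independent of the sample, such that every $w\in\mathcal W_i$ satisfies $\|w-\alpha w_i\|\le5B\sqrt\epsilon$ for some $\alpha\in[0,2]$.*

For finite $K$, it follows that

$$\mathbb EZ\le2\,\mathbb E\max_{i\le K}|\langle w_i,\Delta\rangle|+5B\sqrt{\epsilon/n}.\tag{3}$$

The last term is of order $\epsilon$ when $n$ is of order $1/(\rho^2\epsilon)$.

### 5.2 Many classes

Bernstein's inequality bounds the maximum in (3) by about $\sqrt{B\log K/n}$, which is loose for large $K$. We split each $f_{w_i}$ by height. The part below height $h$ has variance $O(h)$, so a union bound costs $h\log K$. The part above height $h$ lives on a set of probability $O(1/h)$, and a randomized cover of $\mathcal W$ handles it at cost $B^2\log(eh)/h$. Balancing the two gives the following bound.

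**Proposition 1.** *For any fixed $w_1,\dots,w_K\in\mathcal W$ with $K\ge2$,*

$$\mathbb E\max_i|\langle w_i,\Delta\rangle|\le C\Big(\sqrt{B\Lambda/n}+B\Lambda/n\Big).$$

Theorem 1 then follows from the concentration of $Z$ around its mean.

## 6 Conclusion and Future Work

We determined the minimax sample complexity of kernel DRO over bounded kernels and losses, and showed that the plug-in algorithm attains it. Three questions remain. The Gaussian lower bound is one logarithm below the upper bound. Particular kernels or smooth losses may admit faster rates. Finally, in classification, a learner allowed to leave the class might avoid the obstruction in Remark 4.

# Appendix

## A Useful Technical Results

**Lemma 4 (Bousquet, 2002).** *Let $Z=\sup_f|(\widehat P-P)f|$ over a countable class with $|f-Pf|\le b$ and $\mathrm{Var}_Pf\le s^2$. With probability at least $1-\delta$,*

$$Z\le2\mathbb EZ+\sqrt{\frac{2s^2\log(1/\delta)}n}+\frac{4b\log(1/\delta)}{3n}.$$

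**Lemma 5 (PAC-Bayes maximal inequality).** *Let $U_v(x)$ be jointly measurable with $|U_v|\le b$. Let $\pi$ and finitely many $\pi_i$ be distributions over $v$, with $\mathrm{KL}(\pi_i\|\pi)\le\kappa$ and $\int PU_v^2\,d\pi_i\le s^2$. Then*

$$\mathbb E\max_i\int(\widehat P-P)U_v\,d\pi_i\le2\sqrt{s^2\kappa/n}+b\kappa/n.$$

*In particular, for $K$ functions with $|g_i|\le b$ and $Pg_i^2\le s^2$, the same bound holds for $\mathbb E\max_i|(\widehat P-P)g_i|$ with $\kappa=\log(2K)$.*

*Proof.* For $0<\lambda\le1/b$, let $Y(v)=n\lambda(\widehat P-P)U_v-n\lambda^2PU_v^2$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb Ee^{Y(v)}\le1$. The Donsker–Varadhan inequality gives $\int Y\,d\pi_i\le\kappa+\log\int e^Yd\pi$ for all $i$. By Jensen's inequality, the expected maximum in the statement is at most $\lambda s^2+\kappa/(n\lambda)$. Take $\lambda=\min\{1/b,\sqrt{\kappa/(ns^2)}\}$. For the last claim, let $\pi$ be uniform on $\{\pm g_i\}$ and use point masses. ∎

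**Lemma 6 (Bretagnolle–Huber; see Tsybakov, 2009).** *The two error probabilities of any test between $P^{\otimes n}$ and $Q^{\otimes n}$ sum to at least $\frac12e^{-n\mathrm{KL}(P\|Q)}$.*

**Lemma 7 (Moment matching).** *For each integer $L\ge1$, there are distributions $\nu_0,\nu_1$ on $[-1,1]$ with the same first $L$ moments and $\int z_-^2\,d\nu_1-\int z_-^2\,d\nu_0\ge c/L^2$.*

*Proof.* For a continuous function, the largest such gap is twice its best uniform approximation error on $[-1,1]$ by polynomials of degree at most $L$ (see Wu and Yang, 2016). By symmetry, it suffices to bound this error for $g(z)=z_+^2$.

Let $t=1/(100L)$, and suppose a polynomial $q$ of degree at most $L$ has error at most $t^2/32$. Define

$$\nabla g(z)=g(z+3t)-3g(z+2t)+3g(z+t)-g(z).$$

This function vanishes outside $(-3t,0)$, is bounded by $12t^2$, and equals $t^2$ at $-2t$. On $[-\frac12,\frac12]$ we have $|\nabla q-\nabla g|\le t^2/4$. So $|\nabla q|\le13t^2$ there, and $\nabla q(-2t)-\nabla q(-3t)\ge t^2/2$.

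Bernstein's inequality for polynomials gives $|(\nabla q)'(z)|\le13t^2L/\sqrt{1/4-z^2}\le27Lt^2$ for $|z|\le3t$. The same increment is therefore at most $0.27t^2$, a contradiction. ∎

## B Proof of the Theorems

### B.1 Proof of Theorem 1

**Proof of Lemma 1.** Write $J(w)$ for the dual objective. For feasible $Q$ and any $w$, we have $Q\ell\le\psi_\ell(w)+\langle w,m_Q\rangle\le J(w)$.

For the converse, let $G(m)=\sup\{Q\ell:\|m_Q-m\|\le\rho\}$, with $\sup\emptyset=-\infty$. This function is concave, which proves the last claim. It takes values in $[0,1]$ on the ball of radius $\rho$ around $m_P$, so it has a supergradient $w$ at $m_P$. For $x\in\mathcal X$ and $\|u\|\le\rho$, the point mass at $x$ shows that

$$\ell(x)\le G(\varphi(x)+u)\le R_P(\ell)+\langle w,\varphi(x)+u-m_P\rangle.$$

Minimizing over $u$ and taking the supremum over $x$ gives $J(w)\le R_P(\ell)$.

Finally, $\psi_\ell(w)+\langle w,m_P\rangle\ge P\ell\ge0$ for all $w$. Hence any minimizer has $\rho\|w\|\le R_P(\ell)\le1$. ∎

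**Proof of Lemma 2.** Evaluating each $\widehat J_j$ at near-minimizers of $J_j$ gives

$$\inf_{\ell\in\mathcal L}R_{\widehat P}(\ell)\le R^*+Z.\tag{4}$$

Let $\hat\ell\in\mathcal L_i$, and let $\hat w$ attain the minimum in Lemma 1 for $(\widehat P,\hat\ell)$. Then

$$\widehat J_i(\hat w)\le R_{\widehat P}(\hat\ell)\le R^*+3\epsilon/8\le R_i+3\epsilon/8.\tag{5}$$

Choose $w_0$ with $J_i(w_0)\le R_i+\epsilon/4$. It also satisfies $\widehat J_i(w_0)\le R_i+3\epsilon/8$.

Suppose $\hat w\notin\mathcal W_i$. By continuity, some $w$ on the segment from $w_0$ to $\hat w$ has $J_i(w)=R_i+\epsilon$. Then $\widehat J_i(w)\ge R_i+7\epsilon/8$, which contradicts the convexity of $\widehat J_i$. So $\hat w\in\mathcal W_i$, and using $\hat w$ in the dual for $(P,\hat\ell)$ gives

$$R_P(\hat\ell)\le R_{\widehat P}(\hat\ell)+Z.\tag{6}$$

Inequalities (5) and (6), together with $R^*\le R_P(\hat\ell)$, give both conclusions. Applying (4) and (6) to the class $\{\ell\}$ gives the last claim. ∎

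**Proof of Lemma 3.** The claim is trivial if $\mathcal W_i=\{0\}$. Otherwise choose $w_i\in\mathcal W_i$ whose norm $a'$ is at least half of $\sup_{w\in\mathcal W_i}\|w\|$. For $w\in\mathcal W_i$, let

$$a=\|w\|,\qquad\alpha=a/a'\le2,\qquad g=a+a'-\|w+w_i\|.$$

Since $J_i-\rho\|\cdot\|$ is convex,

$$R_i\le J_i\Big(\frac{w+w_i}2\Big)\le R_i+\epsilon-\frac{\rho g}2.$$

Thus $g\le2B\epsilon$. Expanding the squares and using $a\le2B$,

$$\|w-\alpha w_i\|^2=\alpha\big[(a+a')^2-\|w+w_i\|^2\big]\le2\alpha(a+a')g=2a(1+\alpha)g\le24B^2\epsilon.\qquad∎$$

**Proof of Proposition 1.** Put $D=\log K$, $f_i=f_{w_i}$ and $\omega(A)=\sqrt{A/n}+A/n$. Cauchy–Schwarz gives the bound $2B/\sqrt n\le2\omega(B^2)$. Lemma 5 and (2) give $C\omega(BD)$.

It remains to prove the bound $C\omega(B\sqrt{DL})$, where $L=\log(e+B^2/D)$. We may assume $D\le B^2$, since otherwise the first bound is stronger.

*1) Splitting by height.* Let $\xi$ be standard normal. For $h\ge1$, define

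$$\sigma_h^2=\frac{h^2}{16\log(eh)},\qquad S_h(t)=\mathbb E(t+\sigma_h\xi-h)_+.$$

We use the elementary estimate

$$0\le\mathbb E(y+\sigma\xi)_+-y_+\le\sigma e^{-y^2/(2\sigma^2)}.\tag{7}$$

It shows that $S_h(t)\le1/h$ for $t\le h/2$. So $S_h\to0$ uniformly on $[0,4B]$ as $h\to\infty$.

Let $h_0=B\sqrt{L/D}\ge1$ and $h_j=2^jh_0$. Uniformly on $[0,4B]$,

$$t=-S_{h_0}(0)+a(t)+\sum_{j\ge0}\big(S_{h_j}(t)-S_{2h_j}(t)\big),\tag{8}$$

where $a(t)=t-S_{h_0}(t)+S_{h_0}(0)$.

*2) The low part.* We have $0\le S_{h_0}'\le1$, $S_{h_0}(t)\ge t-h_0$ and $S_{h_0}(0)\le h_0$. Hence $0\le a(t)\le\min\{t,2h_0\}$ for $t\ge0$. By (2), $P\,a(f_i)^2\le4h_0$. Lemma 5 gives

$$\mathbb E\max_i|(\widehat P-P)a(f_i)|\le C\omega(h_0D).\tag{9}$$

*3) One high layer.* Fix $h\ge1$ and let $\tau^2=\sigma_{2h}^2-\sigma_h^2>0$. Define

$$u(t)=(t-h)_+-\mathbb E(t+\tau\xi-2h)_+.$$

Then $\mathbb Eu(t+\sigma_h\xi)=S_h(t)-S_{2h}(t)$.

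Since $\tau\le\sigma_{2h}\le h/2$, estimate (7) gives $|u|\le h$ everywhere. For $t\le h$ it gives $|u(t)|\le(h/2)(2eh)^{-2}\le1$. Thus $u(t)^2\le1+h^2\mathbf 1\{t>h\}$. By Markov's inequality and the Gaussian tail bound,

$$P\,\mathbb E_\xi\,u(f_i+\sigma_h\xi)^2\le1+h^2\big[P(f_i>h/2)+\Pr(\sigma_h\xi>h/2)\big]\le1+h^2\Big[\frac4h+\frac1{h^2}\Big]\le6h.\tag{10}$$

Let $\Pi$ be the projection onto the span of $w_1,\dots,w_K$. Define the finite-dimensional vectors

$$\tilde\varphi(x)=\tfrac1{\sqrt2}\Big(\Pi\varphi(x),\,1,\,\sqrt{1-\|\Pi\varphi(x)\|^2}\Big),\qquad v_i=\sqrt2\,\big(w_i,\psi_0(w_i),0\big).$$

Then $\|\tilde\varphi(x)\|=1$ and $\langle v_i,\tilde\varphi(x)\rangle=f_i(x)$. Also $\|v_i\|^2\le16B^2$, because $|\psi_0(w_i)|\le\|w_i\|\le2B$. Add an index $0$ with $v_0=0$ and $f_0=0$.

Let $U_v(x)=u(\langle v,\tilde\varphi(x)\rangle)$ and $\pi_i=N(v_i,\sigma_h^2I)$. Then

$$\int U_v\,d\pi_i=(S_h-S_{2h})(f_i),\qquad\mathrm{KL}(\pi_i\|\pi_0)\le\frac{128B^2\log(eh)}{h^2}.$$

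Apply Lemma 5 to $U_v$ and to $-U_v$, with $b=h$ and $s^2=6h$ from (10). Index $0$ gives a constant function, so both one-sided maxima are nonnegative and their sum bounds the two-sided maximum. With $A(h)=B^2\log(eh)/h$, we obtain

$$\mathbb E\max_i\big|(\widehat P-P)(S_h-S_{2h})(f_i)\big|\le C\omega(A(h)).\tag{11}$$

*4) Summing the layers.* Since $A(h_j)\le(1+j)2^{-j}A(h_0)$, the bounds (11) sum to at most $C\omega(A(h_0))$. We have $\log(eh_0)\le2L$, so $A(h_0)\le2B\sqrt{DL}$. Also $h_0D=B\sqrt{DL}$. Combining (8), (9) and (11) completes the proof. ∎

**Proof of Theorem 1.** For finite $K$, inequality (3) and Proposition 1 give

$$\mathbb EZ\le C\big(\sqrt{B\Lambda/n}+B\Lambda/n\big)+5B\sqrt{\epsilon/n}.$$

For $K=\infty$, the same bound follows from $Z\le2B\|\Delta\|$.

By separability, the supremum defining $Z$ can be taken over a countable set. Apply Lemma 4 with $b=4B$ and $s^2=8B$. For $n\ge Cn_0$, it gives $Z\le\epsilon/8$ with probability at least $1-\delta$. Lemma 2 then proves the theorem for unions of convex classes.

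For a class with an $\epsilon/8$-cover, apply this argument to the $K$ singletons of the cover. Both $R_P$ and $R_{\widehat P}$ are $1$-Lipschitz in the supremum norm. The last claim of Lemma 2 therefore gives $\sup_{\ell\in\mathcal L}|R_{\widehat P}(\ell)-R_P(\ell)|\le3\epsilon/8$. The excess risk is at most $2(3\epsilon/8)+\epsilon/4=\epsilon$. ∎

### B.2 Proof of Theorem 2

We give an instance for each of the three summands of $n_0$. The hardest of them proves the theorem. In each instance, $\mathcal X$ is a finite subset of a Euclidean unit ball and $\varphi(x)=x$.

*1) A family with rare atoms.* Take integers $s\ge1$ and $G\ge2$ with

$$G^s\le K,\qquad\rho\sqrt s\,G\le1/2.\tag{12}$$

Let $b=\rho/\sqrt s$ and $\theta=64\epsilon\le1/2$. Divide $sG$ orthonormal vectors $e_j$ into $s$ groups of size $G$. A *selection* $T$ contains one index from each group. Put $y_T=4b\sum_{j\in T}e_j$, which has norm $4\rho\le1$.

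The space $\mathcal X$ consists of $0$, the $e_j$ and the $y_T$. The losses are $\ell_T=\mathbf 1\{x=y_T\}$. For a hidden selection $V$, the distribution $P_V$ has mass $p_j=b(1-\theta\mathbf 1\{j\in V\})$ at $e_j$ and its remaining mass at $0$.

Let $\alpha=|T\cap V|/s$. All points of $\mathcal X$ have nonnegative coordinates. So a feasible $Q$ with $Q(y_T)=q$ satisfies

$$\sum_{j\in T}(4qb-p_j)_+^2\le\rho^2.$$

Equality holds at $q=(1+t)/4$, where $t=\sqrt{1-\alpha(1-\alpha)\theta^2}-\alpha\theta\in(0,1]$.

This value of $q$ is attained. Put mass $q\le1/2$ at $y_T$, mass $p_j$ at $e_j$ for $j\notin T$, and the rest at $0$. This is a distribution by (12), and its mean is at distance $\rho$ from $m_{P_V}$. Therefore $R_{P_V}(\ell_T)=(1+t)/4$, and

$$R_{P_V}(\ell_T)-R_{P_V}(\ell_V)\ge\frac{(1-\alpha)\theta-\alpha(1-\alpha)\theta^2}4\ge8(1-\alpha)\epsilon.$$

An $\epsilon$-optimal $T$ thus agrees with $V$ in at least $7/8$ of the groups.

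If $V$ and $V'$ differ in one group, then

$$\mathrm{KL}(P_V\|P_{V'})=b\theta\log\frac1{1-\theta}\le2b\theta^2.\tag{13}$$

*2) The confidence term.* Take $s=1$ and $G=2$. The learner must identify $V$ with probability $1-\delta$. Lemma 6 and (13) give

$$n\ge\frac{\log(1/(4\delta))}{2\rho\theta^2}\ge\frac{c\log(1/\delta)}{\rho\epsilon^2}.$$

*3) The term in $\Lambda$.* Draw $V$ uniformly. The expected fraction of wrong groups is at most $1/8+\delta\le1/4$. So in some group, the learner errs with probability at most $1/4$.

By Fano's inequality, the mutual information between the sample and the hidden index of that group is at least

$$\log G-\mathsf h(1/4)-\tfrac14\log(G-1)\ge\tfrac16\log G,$$

where $\mathsf h$ is the binary entropy. Conditioning on the other indices, which are independent of this one, can only increase the information. By (13), it is then at most $2nb\theta^2$. Hence

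$$n\ge\frac{c\sqrt s\log G}{\rho\epsilon^2}.$$

It remains to choose $s$ and $G$. Let $D=\log K$.

- If $D\ge B^2(\log2)/16$, take $G=2$ and $s=\lfloor B^2/16\rfloor$. Then (12) holds and $\sqrt s\log G\ge cB\ge c\Lambda$.
- Otherwise let $x=(B/2)\sqrt{(\log2)/D}>2$. Take $G=\min\{K,\lfloor x\rfloor\}$ and $s=\lfloor D/\log G\rfloor\ge1$. Since $s\le D/\log2$, condition (12) holds. Also $\log G\ge\min\{D,\,c\log(e+B^2/D)\}$, so $\sqrt s\log G\ge\sqrt{(D\log G)/2}\ge c\Lambda$.

*4) The term $1/(\rho^2\epsilon)$.* Let $N=\lfloor1/(128\rho^2\epsilon)\rfloor$. If $N<1000$, this term is bounded by a constant and step 2 suffices. So assume $N\ge1000$, and suppose a learner succeeds with $n=\lfloor N/20\rfloor$ samples. A learner that uses fewer can ignore the rest.

Take orthonormal vectors $e_0$ and $e_{j,\pm1}$ for $j\le N$. For $v\in\{\pm1\}^N$, let $P_v$ be uniform on $\{e_{j,v_j}:j\le N\}$, with mean $m_v$.

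Draw two lists $\mathcal C_0,\mathcal C_1$, each of $M=\lceil e^{N/20}\rceil$ independent uniform words. Let $\mathbb M_i$ be the average of $P_v^{\otimes n}$ over $v\in\mathcal C_i$. With positive probability, both of the following hold.

- Any two of the $2M$ words agree in at most $3N/4$ places. By Hoeffding's inequality, this fails with probability at most $2M^2e^{-N/8}<1/4$.
- $\mathrm{TV}(\mathbb M_0,\mathbb M_1)\le1/4$. To see this, take densities with respect to $n$ uniform draws from the $2N$ atoms. The density of each $P_v^{\otimes n}$ has second moment $2^n$. Each $\mathbb M_i$ is therefore within expected $L_1$ distance $\sqrt{2^n/M}\le e^{-7}$ of the average over all words. By Markov's inequality, the property fails with probability at most $4e^{-7}$.

Fix such lists. Let $\mathcal X$ consist of the atoms $e_{j,\pm1}$ and the *targets* $m_v+\rho e_0$ for $v\in\mathcal C_1$. The two losses are the indicator $\ell$ of the targets and the constant $1-3\epsilon/2$.

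For $v\in\mathcal C_1$, the point mass at its target is feasible, so $R_{P_v}(\ell)=1$.

For $v\in\mathcal C_0$, let a feasible $Q$ put mass $q$ on the targets. The inner product with $m_v$ is at most $3/(4N)$ for a target and at most $1/N$ for an atom. Projecting $m_Q-m_v$ onto the orthonormal vectors $e_0$ and $\sqrt N\,m_v$ gives

$$\rho^2\ge q^2\rho^2+\frac{q^2}{16N}\ge q^2\rho^2(1+8\epsilon).$$

Thus $R_{P_v}(\ell)\le(1+8\epsilon)^{-1/2}\le1-3\epsilon$.

The learner must therefore output the constant loss with probability at least $7/8$ under $\mathbb M_1$ and at most $1/8$ under $\mathbb M_0$. This contradicts $\mathrm{TV}(\mathbb M_0,\mathbb M_1)\le1/4$. Hence more than $N/20\ge c/(\rho^2\epsilon)$ samples are needed. ∎

### B.3 Proof of Theorem 3

*1) The first bound.* Assume $\rho\le1/256$. Let $h=4\sqrt\rho$ and $a=1/4$, so that $h\le a$. The kernel is translation invariant, so we may take the loss to be $\mathbf 1\{x\ge h\}$. Define

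$$P_p=(1-p)\delta_0+\tfrac p2(\delta_a+\delta_{-a}),\qquad r(p)=R_{P_p}(\ell).$$

A distribution $Q$ that is feasible for $P_0$ satisfies

$$\rho\ge\langle m_{P_0}-m_Q,\varphi(0)\rangle=Q(1-e^{-x^2/2})\ge\tfrac{h^2}4\,Q\ell.$$

Hence $r(0)\le1/4$.

The Gaussian feature map has $\|\varphi'\|=1$ and $\|\varphi^{(4)}\|=\sqrt{105}$. The first identity and (1) give $r(\rho/2)\le1/4+a/2=3/8$. The second gives

$$\big\|\tfrac12(\varphi(t)+\varphi(-t))-\varphi(0)-\tfrac{t^2}2\varphi''(0)\big\|\le t^4/2.$$

Take $p=h^2/a^2=256\rho$ and $Q=(\delta_h+\delta_{-h})/2$. The second-order terms cancel, so $\|m_Q-m_{P_p}\|\le(h^4+pa^4)/2\le\rho$. Hence $r(256\rho)\ge1/2$.

By concavity, every chord of $r$ within $[0,\rho/2]$ has slope at least $1/(2048\rho)$. Let $\theta=2^{14}\epsilon\le1$. The risks at $p=(1-\theta)\rho/2$ and $p=\rho/2$ differ by at least $4\epsilon$. The KL divergence between these distributions is at most their chi-square divergence, which is at most $\rho\theta^2$. Lemma 6 gives $n\ge c/(\rho\epsilon^2)$.

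This bound implies the second one when $\epsilon<\rho$. From now on, assume $\rho\le\epsilon\le c/\log^2(1/\rho)$ and use the original loss $\mathbf 1\{x\ge0\}$.

*2) Separated atoms.* Let $N=\lfloor1/(16\rho^2)\rfloor$. Suppose $P$ has mass $p_j$ at $-jT$ for $1\le j\le N$, and its remaining mass on $[0,\infty)$. We claim that as $T\to\infty$, uniformly over such $P$, the risk $R_P(\ell)$ tends to

$$F(p)=1-\sum_jp_j+\max\Big\{\sum_jx_j:\ 0\le x_j\le p_j,\ \|x\|_2\le\rho\Big\}.$$

The Gram matrix of $\{\varphi(jT):j\in\mathbb Z\}$ has operator norm at most $1+\eta_T$, where $\eta_T=2\sum_{j\ge1}e^{-j^2T^2/2}\to0$.

For the lower estimate, remove mass $x_j$ from $-jT$ and spread it evenly over $T,2T,\dots,MT$. This moves the embedding by at most $\sqrt{(1+\eta_T)(\|x\|_2^2+1/M)}$, and $M$ can be arbitrarily large.

For the upper estimate, let $Q$ be feasible. Let $q_j$ be its mass at distance less than $T/2$ from $-jT$, and put $x_j=(p_j-q_j)_+$. Then $Q\ell\le1-\sum_jp_j+\sum_jx_j$, and

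$$\langle m_P-m_Q,\varphi(-jT)\rangle\ge p_j-q_j-e^{-T^2/8}.$$

So $\|x\|_2\le\rho\sqrt{1+\eta_T}+\sqrt Ne^{-T^2/8}$.

Multiplying the radius in $F$ by $1+\eta$ changes $F$ by at most $\eta$, as one sees by rescaling $x$. The claim follows. Fix $T$ so that $|R_P(\ell)-F(p)|\le\epsilon/2$.

*3) Two priors with different risks.* Let $L=\lceil\log_2(4N)\rceil$, and take $\nu_0,\nu_1$ from Lemma 7. Let $\beta^2=C_1L^2\epsilon$ for a large constant $C_1$. Our assumption on $\epsilon$ ensures $\beta\le1/2$. Define $\tau>0$ by

$$N\tau^2\int(1-\beta z_-)^2\,d\nu_0=\rho^2.$$

The integral lies in $[1/4,1]$, so $1/8\le N\tau\le1/2$ and $\tau\ge\rho^2$.

For $z\in[-1,1]^N$, let $P_z$ have mass $p_j=\tau(1+\beta z_j)$ at $-jT$, mass $\tau(1-\beta z_j)$ at $jT$, and the rest at $0$. Under prior $i$, draw $z$ from $\nu_i^{\otimes N}$.

Any feasible $x$ in $F$ satisfies $\sum_jx_j\le\sum_j(x_j-x_j^2/(2\tau))+\rho^2/(2\tau)$. Over $0\le x_j\le p_j$, the right side is maximized at $x_j^*=\min\{p_j,\tau\}$. Therefore

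$$F(p)\le U(z):=1-\frac{N\tau}2+\frac{\rho^2}{2\tau}-\tau\beta\sum_jz_j-\frac{\tau\beta^2}2\sum_j(z_j)_-^2.$$

The objective of $F$ at $x^*$ equals $U(z)+(\|x^*\|_2^2-\rho^2)/(2\tau)$. Using $x^*$ itself, or its rescaling to norm $\rho$ if it is too long, gives

$$F(p)\ge U(z)-\tfrac12\big|\|x^*\|_2^2/\rho^2-1\big|.$$

Under prior $0$, the ratio $\|x^*\|_2^2/\rho^2$ has mean $1$. This ratio and $U$ are, up to additive constants, sums of $N$ independent terms of size $O(1/N)$. Under either prior, their standard deviations are at most $C\rho\le C\epsilon$, with $C$ independent of $C_1$.

The priors have the same mean, so Lemma 7 gives

$$\mathbb E_0U-\mathbb E_1U\ge c\beta^2/L^2=cC_1\epsilon.$$

Let $t$ be the midpoint of these two means. For $C_1$ large, Chebyshev's inequality shows that $F\ge t+2\epsilon$ under prior $0$ and $F\le t-2\epsilon$ under prior $1$, each with probability at least $15/16$. Comparing an $\epsilon$-accurate estimate with $t$ gives a test whose errors sum to at most $3/8$.

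*4) The priors are indistinguishable.* Condition on the absolute values of the samples, whose law does not depend on $z$. Let $n_j$ samples fall in $\{\pm jT\}$. Their signs are independent across $j$ under both priors.

Given $z_j$, the signs $s_1,\dots,s_{n_j}$ have density $\prod_i(1-\beta z_js_i)$ with respect to uniform signs. Expand this product in the orthonormal monomials. The terms of degree at most $L$ have the same average under both priors. So the total variation distance $d_j$ for this block satisfies

$$d_j^2\le\sum_{r>L}\binom{n_j}r\beta^{2r}.$$

Moreover, $\mathbb E\binom{n_j}r=\binom nr(2\tau)^r\le(en/(Nr))^r$.

If $n\le NL/(4e\beta^2)$, then $\mathbb Ed_j^2\le\sum_{r>L}4^{-r}\le4^{-L}$. The two laws of the sample are then within total variation distance $N2^{-L}\le1/4$. Every test has errors summing to at least $3/4$, which contradicts step 3. Hence

$$n>\frac{NL}{4e\beta^2}\ge\frac c{\rho^2\epsilon\log(1/\rho)}.\qquad∎$$
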